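\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\TV}{TV}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\allowdisplaybreaks

\title{Limits of Divide-and-Conquer Bayes for Dependent Data:\\
An Exact Gaussian Bound and a Hyperfiniteness Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

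\begin{document}
\maketitle

\begin{abstract}
Divide-and-conquer methods approximate a posterior distribution from summaries computed on subsets of the data. We study what they can achieve when the $n$ observations are dependent. We allow any subset computation, any combination rule and any number of rounds, provided that $o(n)$ bits are exchanged and each observation is stored on boundedly many machines. For zero-mean Gaussian models with smooth, well-conditioned covariance matrices that the subsets identify, and with $o(n)$ machines, we find the smallest possible prior-averaged squared Wasserstein distance to the full data posterior, including its leading constant. One round of communication attains it. For identifiable Gaussian variance component models with bounded-degree designs, the posterior can be recovered from subsets of arbitrarily slowly growing size if and only if the dependence graphs are hyperfinite. Nested and planar dependence structures pass this test. Crossed designs on expanders fail it for all subsets of size $o(n)$, whatever bounded overlap is used. For disjoint subsets, the same criterion governs recovery in total variation for the Ising model on bounded-degree graphs, with no high-temperature assumption.
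\end{abstract}

\section{Introduction}

A common response to a large sample is to split it among machines, analyze each subset separately, and merge the results. The usual justification is that the likelihood is a product over subsets. Consensus Monte Carlo \citep{Sco16} and density product methods \citep{Nei14} use this factorization directly. The Wasserstein posterior (WASP) raises each factor to a power and takes the barycenter of the resulting subset posteriors \citep{SLD18,LSD17}. Our subject is what remains possible when there is no such factorization.

The question is raised by \citet{SLD18}. For the weighted linear model, they show that the expected squared Wasserstein distance between the WASP and the full data posterior is $o(n^{-1})$. They note that the errors may have a block diagonal covariance if no block is split, and their mixed model examples keep each subject within one subset. They leave open how to proceed when the likelihood is not in product form. This case includes ratings with both user and movie effects, spatial fields, and outcomes on networks, where any split separates some dependent observations.

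Two lines of work bear on the problem. The first designs methods for particular kinds of dependence, such as time series \citep{Ou21}, hidden Markov models \citep{WS23} and Gaussian processes \citep{Guh17}. Block composite likelihoods play a similar role for Gibbs fields \citep{SF15}. For product likelihoods, accuracy has also been improved by further communication between machines \citep{Jor19,Veh20,Cha23}. Results about specific procedures cannot tell us whether a difficult dependence structure needs a better method or admits none.

The second line comes from information theory. For independent copies of a pair of discrete variables held by two terminals, \citet{Ama89} described the Fisher information that survives compression at zero rate by a projection of the score; see also \citet{HA98}. \citet{Had19} determined how many bits two interacting parties need to estimate a correlation, a problem closely related to gap-Hamming distance \citep{CR12,Vid12}. These are the closest predecessors of our lower bounds. They concern two parties and independent replicates, whereas we have one dependent vector and many, possibly overlapping, subsets. Amenability, a close relative of hyperfiniteness, appears in \citet{EM19}, who study the computational tractability of estimating vertex labels.

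Our goal is to decide when dependent data can be divided. We consider all procedures that exchange $o(n)$ bits, with each observation stored on boundedly many machines. First, for the regular zero-mean Gaussian models of Section~\ref{sec:exact}, we show that the optimal prior-averaged squared Wasserstein error is
\[
\frac1n\int \tr\{\Jc(\theta)^{-1}-\Ic(\theta)^{-1}\}\,\pi(\theta)\,d\theta+o(n^{-1}).
\]
Here $\pi$ is the prior, $\Ic$ is the Fisher information per observation, and $\Jc$ is an explicit \emph{divided information}. Extra rounds of communication do not reduce the leading term. Second, for Gaussian variance component models with bounded-degree designs, we show that small subsets suffice exactly when the dependence graphs are hyperfinite. In these models bounded overlap does not help, although any unbounded overlap does. Third, we prove the criterion for disjoint subsets in the bounded-degree Ising model, with the coupling in an arbitrary bounded interval. To our knowledge, this is the first characterization of the dependence structures that permit divide-and-conquer Bayesian inference.

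\section{Preliminaries}

\subsection{Subsets, protocols, and cost}

Let $Y=(Y_1,\ldots,Y_n)$ have distribution $P_\theta$, where $\theta\in\Theta\subset\RR^p$ and $p$ is fixed. Machine $j$ holds the observations indexed by $V_j$, and $V_1\cup\cdots\cup V_k=\{1,\ldots,n\}$. The subsets may depend on the model, the design and the prior, but not on $Y$. They have \emph{overlap} at most $r$ if no index belongs to more than $r$ of them, so $r=1$ is a partition. A pair $(u,v)$ is \emph{covered} if some $V_j$ contains both $u$ and $v$. In particular, every pair $(u,u)$ is covered.

\begin{definition}[Protocol]
A protocol generates a finite sequence of messages $\tau$. Each message is sent by a prescribed machine and is drawn from a distribution that depends only on that machine's data and on the earlier messages. The output is a probability measure $Q$ on $\RR^p$ determined by $\tau$. The \emph{cost} is $\sup_{\theta\in\Theta}\MI_\theta(Y;\tau)$, where $\MI_\theta$ is mutual information under $P_\theta$, in nats. A protocol has \emph{one round} if no message depends on earlier messages.
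\end{definition}

The machines know the model and have unlimited computing power. Shared random numbers and broadcasts from a coordinator are messages that ignore the sender's data. The cost is at most the expected number of bits in a prefix-free encoding of $\tau$. For example, if each of $k$ machines sends $s$ posterior draws stored in $b$ bits each, the cost is at most $ksb$, whichever subset likelihood, power and combination rule are used. Cost $o(n)$ means that the messages are short compared with the data.

\subsection{Wasserstein distance and recovery of the posterior}

Let $\Pi_n$ be the posterior given $Y$ under a prior density $\pi$, and let $W_2$ be the Wasserstein distance of order 2 for the Euclidean metric. Unless a subscript $\theta$ is shown, expectations are over $\theta\sim\pi$, $Y\sim P_\theta$ and the randomness of the protocol. The \emph{risk} of a protocol is
\[
R_n=n\,E\,W_2^2(Q,\Pi_n).
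\]
In our Gaussian models the posterior variance has order $n^{-1}$. We say that the posterior \emph{can be recovered} from a sequence of subsets if there are protocols with cost $o(n)$ and $R_n\to0$. This is the criterion of \citet[Theorem 1]{SLD18}, averaged over the prior.

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For symmetric $n\times n$ matrices, put $\langle A,B\rangle=\tr(AB)/n$ and $\|A\|_n=\langle A,A\rangle^{1/2}$. Let $\Sc$ be the space of symmetric matrices that vanish at uncovered pairs. The orthogonal projection $\Pc$ onto $\Sc$ sets the uncovered entries to zero, and $\Pc^\perp A=A-\Pc A$.

\subsection{Hyperfinite graphs}

Let $G_n$ be graphs on $n$ vertices with uniformly bounded degrees. Write $\cut_n(m)$ for the least number of edges joining different parts in a partition of $G_n$ into parts of size at most $m$.

\begin{definition}[\citealp{Ele07}]
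The graphs are \emph{hyperfinite} if $\lim_{m\to\infty}\limsup_{n\to\infty}\cut_n(m)/n=0$.
\end{definition}

Equivalently, $\cut_n(m_n)=o(n)$ for every sequence $m_n\to\infty$. Merging small parts never increases the cut, so an optimal partition can be taken to have at most $2n/m_n+1$ parts.

\section{The divided information: general framework}

\subsection{Definition and a one-round protocol}

Suppose that $Y\sim N_n\{0,\Sigma(\theta)\}$ and write $\partial_a$ for $\partial/\partial\theta_a$. The score $S$ has components
\[
S_a=\tfrac12\{Y^TK_aY-\tr(K_a\Sigma)\},\qquad K_a=\Sigma^{-1}(\partial_a\Sigma)\Sigma^{-1}=-\partial_a(\Sigma^{-1}),
\]
and $\Ic(\theta)=\cov_\theta(S)/n$. A form $Y^TBY$ with $B\in\Sc$ is a sum of terms that single machines can compute. The best approximation to $S_a$ in $L^2(P_\theta)$ by a centered form of this kind is
\begin{equation}\label{eq:U}
U_a=\tfrac12\{Y^TB_aY-\tr(B_a\Sigma)\},\quad\text{where } B_a\in\Sc \text{ solves } \Pc(\Sigma B_a\Sigma)=\Pc(\partial_a\Sigma).
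\end{equation}
We call $\Jc(\theta)=\cov_\theta(U)/n$ the \emph{divided information}. Projecting the score is the classical construction of an optimal estimating function within a linear class \citep{Hey97}. What needs proof is that no nonlinear or interactive protocol does better.

Algorithm~\ref{alg} turns \eqref{eq:U} into a one-round protocol. Since $B_a$ depends on the unknown parameter, the machines report their quadratic forms on a coarse net, and a pilot estimate selects a point of the net afterwards.

\begin{algorithm}[t]
\caption{One-round approximation of the full data posterior}\label{alg}
\textbf{Input}: a mesh size $\delta>0$ and a maximal $\delta$-separated set $\Nc\subset\Theta$.\\
\textbf{Do}:
\begin{enumerate}
\item For each $t\in\Nc$ and each $M\in\{\Pc\Sigma(t),B_1(t),\ldots,B_p(t)\}$, write $M=\sum_jM^{(j)}$ by assigning each covered pair to one machine that holds it. Machine $j$ sends $Y^TM^{(j)}Y$, rounded at random and without bias to one of the two nearest integers. Let $q(M)$ be the sum of these $k$ messages divided by $n$.
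\item Let $\hat t$ minimize $\|\Pc\Sigma(t)\|_n^2-2q\{\Pc\Sigma(t)\}$ over $t\in\Nc$.
\item Let $\hat\theta$ minimize $\sum_a[\langle B_a(\hat t),\Sigma(\vartheta)\rangle-q\{B_a(\hat t)\}]^2$ over $\vartheta\in\Theta$ with $|\vartheta-\hat t|\le\delta^{1/2}$.
\end{enumerate}
\textbf{Return}: $Q=N_p[\hat\theta,\{n\Ic(\hat\theta)\}^{-1}]$.
\end{algorithm}

\subsection{Theoretical properties}

\subsubsection{The optimal approximation error in Gaussian models}\label{sec:exact}

We use the following assumptions. The constant $\lambda\in(0,1)$, the set $\Theta$ and the prior do not depend on $n$.
\begin{enumerate}
\item[(A1)] $\Theta$ is compact and convex. The matrix $\Sigma(\theta)$ is twice continuously differentiable, its eigenvalues lie in $[\lambda,\lambda^{-1}]$, and its first and second partial derivatives have operator norm at most $\lambda^{-1}$.
\item[(A2)] (Identifiability) $\|\Sigma(\theta)-\Sigma(\theta')\|_n\ge\lambda|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$.
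\item[(A3)] (Prior) The density $\pi$ is continuously differentiable on $\RR^p$, its support lies in the interior of $\Theta$, and $\int|\nabla\pi|^2/\pi<\infty$.
\item[(A4)] (Subsets) $k=o(n)$, and $\|\Pc\{\Sigma(\theta)-\Sigma(\theta')\}\|_n\ge\lambda|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$.
\end{enumerate}
Assumption (A1) requires neither stationarity nor sparsity, but it excludes dependence strong enough to make the eigenvalues of $\Sigma$ unbounded. Assumption (A4) says that the covered entries identify $\theta$. The subsets need not have equal sizes or similar distributions. Define
\[
L_n=\int\tr(\Jc^{-1}-\Ic^{-1})\,\pi\,d\theta,\qquad D_n=\int\sum_{a=1}^p\|\Pc^\perp K_a\|_n^2\,\pi\,d\theta .
\]

\begin{theorem}\label{thm:exact}
Suppose that (A1)--(A3) hold and that the overlap is at most a fixed $r$. There are $c,C>0$, depending only on $\lambda$ and $p$, such that the following hold.
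\begin{enumerate}
\item[(a)] Every sequence of protocols with cost $o(n)$ has $R_n\ge cD_n-o(1)$.
\item[(b)] If (A4) also holds, then every such sequence has $R_n\ge L_n-o(1)$, and $cD_n\le L_n\le CD_n$. Algorithm~\ref{alg}, with $\delta\to0$ sufficiently slowly, sends $o(n)$ bits in expectation and has $R_n=L_n+o(1)$.
\end{enumerate}
\end{theorem}

All proofs are in the appendices. Under (A1)--(A4), Theorem~\ref{thm:exact} gives a test that can be checked before any data are seen: the posterior can be recovered if and only if $D_n\to0$. The relevant matrices are the derivatives of the precision matrix, and the test asks that their uncovered entries be negligible.

The algorithm uses $\Ic$ in its output because its target is $\Pi_n$. Its center $\hat\theta$ has mean squared error matrix $\Jc^{-1}/n+o(n^{-1})$, so error bars for $\theta$ should be based on $\Jc$ when $L_n$ is not small.

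The main step in the lower bound is that $S-U$ is nearly uncorrelated with everything the machines say. We add and subtract Gaussian noise to reduce to independent coordinates, extending a device of \citet{Had19}. Given the messages, the data of different parties then remain independent, and they keep almost all of their variance. This leaves no room for the conditional mean of an uncovered quadratic form to vary.

\subsubsection{Linear mixed effects models}\label{sec:lmm}

Consider the variance component model
\begin{equation}\label{eq:lmm}
Y=\sum_{a=2}^pZ_a\alpha_a+\epsilon,\qquad \alpha_a\sim N(0,\theta_aI),\quad \epsilon\sim N_n(0,\theta_1I),
\end{equation}
with independent $\alpha_2,\ldots,\alpha_p,\epsilon$. The $Z_a$ are known matrices of zeros and ones whose row and column sums are bounded uniformly in $n$. The factors may be nested or crossed. We take $\Theta$ to be a compact convex subset of $(0,\infty)^p$, so (A1) holds. The \emph{dependence graph} $G_n$ joins two observations when they share a random effect, and its degrees are bounded.

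\begin{theorem}\label{thm:lmm}
Suppose that model \eqref{eq:lmm} satisfies (A2) and (A3).
\begin{enumerate}
\item[(a)] The posterior can be recovered from partitions with $k=o(n)$ if and only if $o(n)$ edges of $G_n$ join different subsets. In that case Algorithm~\ref{alg} recovers it even if $B_a$ is replaced by the block diagonal matrix with blocks $\Sigma_j^{-1}(\partial_a\Sigma_j)\Sigma_j^{-1}$, where $\Sigma_j$ is the covariance matrix of subset $j$.
\item[(b)] If the posterior can be recovered from subsets of size at most $m_n$ with overlap at most a fixed $r$, then $\cut_n(2rm_n)=o(n)$.
\item[(c)] If $m_n\to\infty$ and $r_n\to\infty$, then there are subsets of size at most $m_n$ with overlap at most $r_n$ from which the posterior can be recovered.
\end{enumerate}
\end{theorem}

The replacement in part (a) means that the scores of the ordinary subset likelihoods suffice. Part (b) says that storing each observation $r$ times is worth at most a factor $2r$ in subset size. Combining the two parts with the equivalent form of hyperfiniteness gives the following.

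\begin{corollary}\label{cor}
Fix $r\ge1$. Under the assumptions of Theorem~\ref{thm:lmm}, the graphs $G_n$ are hyperfinite if and only if, for every $m_n\to\infty$, the posterior can be recovered from some subsets of size at most $m_n$ with overlap at most $r$.
\end{corollary}

One might expect to repair a split by giving each machine the neighbors of its observations, which covers every nonzero entry of $\Sigma$. This is not enough in general. Once the random effects are integrated out, the score couples observations at all graph distances, and recovery requires almost all pairs within each fixed distance to be covered. Part (c) shows that the bound on the overlap cannot be dropped from Corollary~\ref{cor}.

\subsubsection{Markov random fields at any temperature}

The obstruction is not peculiar to Gaussian data. Let $G_n$ have maximum degree at most $\Delta$, and consider the Ising model on $\{-1,1\}^n$,
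\begin{equation}\label{eq:ising}
P_\theta(y)\propto\exp\Big\{\theta T(y)+\sum_uh_uy_u\Big\},\qquad T(y)=\sum_{\{u,v\}\text{ an edge}}y_uy_v .
\end{equation}
The fields $h_u\in[-b,b]$ are known, $\Theta=[-b,b]$, and the prior is any density bounded by $\beta$. The constant $b$ is arbitrary, so the range of $\theta$ may include phase transitions. Let $e_n$ be the number of uncovered edges, and let $\TV$ denote total variation distance.

\begin{theorem}\label{thm:ising}
Consider model \eqref{eq:ising} with overlap at most $r$.
\begin{enumerate}
\item[(a)] A one-round protocol with $2e_n+O\{k\log(2+\Delta n/k)\}$ bits returns $Q=\Pi_n$.
\item[(b)] For every $\eta>0$ there is $c>0$, depending only on $\eta,b,\beta,\Delta,r$, such that if $e_n\ge\eta n$, then every protocol with cost at most $cn$ has $E\,\TV(Q,\Pi_n)\ge c$.
\end{enumerate}
\end{theorem}

For $k=o(n)$, therefore, $E\,\TV(Q,\Pi_n)\to0$ is achievable at cost $o(n)$ if and only if $e_n=o(n)$. It is achievable from partitions into parts of size at most $m_n$, for every $m_n\to\infty$, if and only if the graphs are hyperfinite. Bounded overlap does help in this model, because sharing neighbors covers every edge.

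\section{Examples}

\subsection{Nested and spatial designs}

In a nested design with bounded group sizes, $G_n$ has bounded components and is hyperfinite. Graphs on a lattice with edges of bounded length are also hyperfinite, as one sees by cutting along a coarse grid. So are planar graphs of bounded degree \citep{LT80}. In each case Theorem~\ref{thm:lmm}(a) applies with subsets whose size diverges arbitrarily slowly.

\subsection{Crossed designs}

Let $F_n$ be a simple bipartite graph of users and movies, with $n$ edges and degrees between $2$ and $\Delta$. Each edge carries one rating, the sum of a user effect, a movie effect and an error. This is \eqref{eq:lmm} with $p=3$. Assumption (A2) holds because every rating shares only a user with some rating, and only a movie with another.

Suppose that $F_n$ is an expander: for a fixed $h>0$, every set $A$ of at most half the vertices has at least $h|A|$ edges leaving it. Random regular designs of degree at least three have this property with high probability \citep{HLW06}. Partition the ratings into parts of size at most $m=o(n)$, and call a vertex of $F_n$ mixed if its ratings lie in more than one part. Deleting the mixed vertices leaves components with at most $m+1$ vertices. Every edge leaving such a component ends at a mixed vertex, so
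\[
h\,\#\{\text{unmixed vertices}\}\le\Delta\,\#\{\text{mixed vertices}\}.
\]
A fixed fraction of the vertices is therefore mixed, and each of them accounts for a cut edge of $G_n$. Hence $\cut_n(m)$ has order $n$. By Theorem~\ref{thm:lmm}(b), applied along subsequences, $\liminf R_n>0$ for all subsets of size $o(n)$ with bounded overlap and all protocols with cost $o(n)$. This includes the WASP with $o(n)$ bits of draws, however its subset likelihoods are defined.

\subsection{Weak dependence}

If $\Sigma(\theta)=I+\theta A$, where $A$ is the adjacency matrix of a graph, then $K_1=A$ and $B_1=\Pc A$ at $\theta=0$. The relative efficiency $\Jc(0)/\Ic(0)$ is exactly the fraction of edges that are covered.

\section{Discussion}

For the Gaussian models considered here, dividing the data has a price that can be computed from the covariance model and the subsets. Neither a better combination rule nor more rounds of short messages can lower it. In bounded-degree variance component models, the price can be made negligible with small subsets and bounded overlap precisely when the dependence graphs are hyperfinite.

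The results have several limits. The exact constant is proved only for Gaussian data with known mean and a well-conditioned covariance matrix, which excludes random effects shared by a growing number of observations. For the Ising model we prove the criterion but no constant. Our upper bounds concern communication: solving \eqref{eq:U} involves the whole covariance matrix, except in the setting of Theorem~\ref{thm:lmm}(a), and Theorem~\ref{thm:ising}(a) leaves the normalizing constant to the coordinator. We do not claim that the WASP itself attains the bound. It would be useful to know the optimal risk when the cost is a fixed fraction of $n$, and how fast the risk decreases with the overlap on an expander.

\appendix

\section{Proofs of Theorems}

The lemmas used here are proved in Appendix~\ref{app:lemmas}. The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $o_{L^2}(1)$ denotes a term whose second moment tends to zero. We use the standard facts that, for $Y\sim N_n(0,\Sigma)$ and symmetric $A,B$,
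\begin{equation}\label{eq:quad}
\cov(Y^TAY,Y^TBY)=2\tr(A\Sigma B\Sigma),\qquad E\{Y^TAY-\tr(A\Sigma)\}^4\le15\{\var(Y^TAY)\}^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:exact}}

\emph{The full data posterior.} For a single machine holding all the data, (A4) is (A2), $U=S$ and $\Jc=\Ic$. Lemma~\ref{lem:est} then gives a randomized estimator $\tilde\theta\in\Theta$ with
\begin{equation}\label{eq:full}
n^{1/2}(\tilde\theta-\theta)=n^{-1/2}\,\Ic(\theta)^{-1}S+o_{L^2}(1).
\end{equation}
The posterior mean $\bar\theta$ minimizes the mean squared error, so
\begin{equation}\label{eq:mmse}
nE|\bar\theta-\theta|^2\le E\tr(\Ic^{-1})+o(1).
\end{equation}

Let $\Gamma=N_p[\tilde\theta,\{n\Ic(\tilde\theta)\}^{-1}]$. The transport inequality of \citet{Tal96} and the logarithmic Sobolev inequality of \citet{Gro75} together state that a Gaussian measure $\Gamma$ whose precision matrix is at least $\kappa I$ satisfies
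\[
W_2^2(\nu,\Gamma)\le\kappa^{-2}\int\Big|\nabla\log\frac{d\nu}{d\Gamma}\Big|^2d\nu
\]
for probability measures $\nu$ with a continuously differentiable density. Take $\nu=\Pi_n$ and $\kappa=cn$, as Lemma~\ref{lem:basic} allows. Given $(Y,\tilde\theta)$, the true parameter has law $\Pi_n$. Averaging therefore gives
\begin{equation}\label{eq:bvm}
nE\,W_2^2(\Pi_n,\Gamma)\le\frac Cn\,E\big|S+\nabla\log\pi(\theta)-n\Ic(\tilde\theta)(\tilde\theta-\theta)\big|^2\to0 .
\end{equation}
For the limit, use (A3) and \eqref{eq:full}, and note that $\Ic(\tilde\theta)-\Ic(\theta)$ is bounded and tends to zero in probability, while $n^{-1/2}S$ has bounded fourth moment.

\medskip
\emph{Lower bounds.} We may assume that $Q$ has a finite second moment almost surely. Let $g(\tau)$ be the projection of its mean onto $\Theta$. The distance $W_2$ dominates the distance between means, $\bar\theta\in\Theta$, and $E(\theta\mid Y,\tau)=\bar\theta$. Hence
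\begin{equation}\label{eq:pyth}
R_n\ge nE|g-\bar\theta|^2=nE|g-\theta|^2-nE|\bar\theta-\theta|^2 .
\end{equation}
Put $\Jc_*=\Jc$ for part (b) and $\Jc_*=(\Ic+\Jc)/2$ for part (a). In both cases Lemma~\ref{lem:basic} shows that $\Jc\preceq\Jc_*\preceq\Ic$ and that $\Omega=\Jc_*^{-1}$ is bounded and Lipschitz, uniformly in $n$.

We use the weighted van Trees argument of \citet{GL95}. We have $\partial_bE_\theta g=E_\theta(gS_b)$, and the integral of $\sum_{a,b}\partial_b\{\pi\,\Omega_{ab}E_\theta(g_a-\theta_a)\}$ vanishes. Thus
\[
E\tr\Omega=E\big[(g-\theta)^T\{\Omega\,E_\theta(S\mid\tau)+w(\theta)\}\big],\qquad w_a=\pi^{-1}\sum_b\partial_b(\pi\Omega_{ab}).
\]
By (A3), $\|w\|_{L^2}\le C$. By Lemma~\ref{lem:invisible} and the inequality $\Omega\Jc\Omega\preceq\Omega$,
\[
\|\Omega\,E_\theta(S\mid\tau)\|_{L^2}\le\|\Omega U\|_{L^2}+o(n^{1/2})\le(nE\tr\Omega)^{1/2}+o(n^{1/2}).
\]
Since $E\tr\Omega$ is bounded away from zero and infinity, the Cauchy--Schwarz inequality gives $nE|g-\theta|^2\ge E\tr\Omega-o(1)$. With \eqref{eq:mmse} and \eqref{eq:pyth},
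\[
R_n\ge E\tr(\Jc_*^{-1}-\Ic^{-1})-o(1).
\]
This is the lower bound in (b). The eigenvalues of $\Jc_*$ and $\Ic$ lie in a fixed compact subset of $(0,\infty)$. Integrating the derivative of the inverse along the segment between them shows that
\[
c\tr(\Ic-\Jc_*)\le\tr(\Jc_*^{-1}-\Ic^{-1})\le C\tr(\Ic-\Jc_*).
\]
Together with \eqref{eq:loss} below, this proves (a) and the comparison of $L_n$ with $D_n$.

\medskip
\emph{Upper bound.} By Lemma~\ref{lem:est}, Algorithm~\ref{alg} sends $o(n)$ bits and
\[
n^{1/2}(\hat\theta-\tilde\theta)=n^{-1/2}(\Jc^{-1}U-\Ic^{-1}S)+o_{L^2}(1).
\]
Because $\cov_\theta(U,S)=n\Jc$, the first term on the right has covariance matrix $\Jc^{-1}-\Ic^{-1}$ given $\theta$. So $nE|\hat\theta-\tilde\theta|^2=L_n+o(1)$. Coupling $Q$ and $\Gamma$ through one standard normal vector gives
\[
W_2^2(Q,\Gamma)\le|\hat\theta-\tilde\theta|^2+n^{-1}\|\Ic(\hat\theta)^{-1/2}-\Ic(\tilde\theta)^{-1/2}\|_F^2\le(1+C/n)|\hat\theta-\tilde\theta|^2 .
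\]
The triangle inequality and \eqref{eq:bvm} yield $R_n\le L_n+o(1)$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:lmm}}

Write $\Sigma(\theta)=\sum_a\theta_aM_a$, where $M_1=I$ and $M_a=Z_aZ_a^T$ for $a\ge2$. Let $\Delta\ge1$ bound the degrees of $G_n$.

\medskip
\emph{Necessity in (a), and part (b).} Suppose that the posterior can be recovered with overlap at most $r$. We claim that
\begin{equation}\label{eq:pairs}
\text{for each fixed $t$, the number of uncovered pairs at graph distance at most $t$ is } o(n).
\end{equation}
Theorem~\ref{thm:exact}(a) gives $D_n\to0$, and $K_1=\Sigma^{-2}$. The function $\theta\mapsto\|\Pc^\perp\Sigma(\theta)^{-2}\|_n$ is Lipschitz uniformly in $n$, so it tends to zero at every point where $\pi$ is positive. Fix such a point $\theta^*$, put $\Sigma_*=\Sigma(\theta^*)$, and define
\[
\mathcal F=\big\{f\in C[\lambda,\lambda^{-1}]:\ \|\Pc^\perp f(\Sigma_*)\|_n\to0\big\}.
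\]
This linear space is closed in the supremum norm, because $\|f(\Sigma_*)\|_n\le\sup|f|$. Varying $\theta_1$ near $\theta_1^*$ shows that it contains $x\mapsto(x+s)^{-2}$ for all small $|s|$. Taking repeated limits of difference quotients in $s$, it contains $x^{-2},x^{-3},\ldots$. These functions span an algebra that separates points and vanishes nowhere. By the Stone--Weierstrass theorem, $\mathcal F$ contains every continuous function, and in particular $\|\Pc^\perp\Sigma_*^t\|_n\to0$.

The entries of $\Sigma_*$ are nonnegative, and they are at least $c_0=\min_a\theta_a^*$ on the diagonal and on the edges of $G_n$. Thus $(\Sigma_*^t)_{uv}\ge c_0^t$ whenever $u$ and $v$ are within distance $t$. This proves \eqref{eq:pairs}. The case $t=1$ is the necessity in (a), and Lemma~\ref{lem:round} gives (b).

\medskip
\emph{Sufficiency in (a).} The entries of $M_a$ are bounded, and only $o(n)$ of its nonzero entries are uncovered. Hence $\|\Pc^\perp M_a\|_n\to0$. Since $\Sigma$ is linear in $\theta$, (A4) follows from (A2) for large $n$, after halving $\lambda$.

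For a partition, $\Pc\Sigma$ is the block diagonal part of $\Sigma$, so its eigenvalues also lie in $[\lambda,\lambda^{-1}]$. The replacement matrix is $\tilde B_a=(\Pc\Sigma)^{-1}(\Pc M_a)(\Pc\Sigma)^{-1}\in\Sc$. Comparing the three factors with those of $K_a$ gives $\sup_\theta\|\tilde B_a-K_a\|_n\to0$, and so $D_n\to0$. The minimizing property of $B_a$ in Lemma~\ref{lem:basic} gives $\|B_a-K_a\|_n\le\lambda^{-2}\|\tilde B_a-K_a\|_n$. Lemma~\ref{lem:est} therefore applies to $\tilde B_a$, and the upper bound in the proof of Theorem~\ref{thm:exact} gives $R_n\le CD_n+o(1)\to0$.

\medskip
\emph{Part (c).} Fix $t\ge1$. A ball of radius $t$ has at most $\rho=(\Delta+1)^t$ vertices. For large $n$, split the observations into $o(n)$ groups of size at most $m_n/\rho$, and let $V_j$ consist of all observations within distance $t$ of group $j$. These subsets have size at most $m_n$ and overlap at most $\rho$, and they cover all pairs within distance $t$. In particular $\Pc\Sigma=\Sigma$, so (A4) holds.

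Truncate the series $\Sigma^{-1}=\lambda\sum_{i\ge0}(I-\lambda\Sigma)^i$ at $i=\lfloor(t-1)/2\rfloor$ and substitute it into $K_a=\Sigma^{-1}M_a\Sigma^{-1}$. The result lies in $\Sc$, and its distance from $K_a$ in operator norm tends to zero as $t\to\infty$, uniformly in $n$ and $\theta$. Theorem~\ref{thm:exact}(b) thus gives protocols with cost $o(n)$ and $\limsup_nR_n\le\eta_t$, where $\eta_t\to0$. Now let $t=t_n\to\infty$ so slowly that the overlap is at most $r_n$, the cost is at most $n/t_n$, and $R_n\le\eta_{t_n}+1/t_n$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:ising}}

For (a), assign each covered edge to one machine that holds it. Each machine sends the sum of $Y_uY_v$ over its edges, and the spins at the ends of uncovered edges are sent individually. These messages determine $T=T(Y)$ and hence $\Pi_n$. The bit count follows from the concavity of the logarithm. We prove (b) in three steps.

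\medskip
\emph{Step 1: independent spins within the data.} Fix $\theta$. Choose uncovered edges greedily so that no two chosen edges meet or are joined by an edge. Each choice excludes at most $2\Delta^2$ edges, so at least $\eta n/(2\Delta^2)$ are chosen.

Given all other spins, the chosen pairs are independent, and each of the four values of a pair has probability at least $q/4$, where $q=e^{-6b\Delta}$. We may therefore generate each pair as follows. With probability $q$ the pair is \emph{flagged} and drawn uniformly, and otherwise it is drawn from the residual distribution. Let $W$ record the flags and all spins outside flagged pairs. Given $W$, the flagged spins are independent and uniform, and
\[
T-T_0=\sum_{u\text{ flagged}}a_uY_u+D,\qquad D=\sum_{\{u,v\}\text{ flagged}}Y_uY_v ,
\]
where $T_0$ and the $a_u\in[-\Delta,\Delta]$ are functions of $W$. Put $T^\circ=T-T_0$. Given $W$, it is a sum of independent, bounded, centered terms, one for each flagged pair. Hence
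\begin{equation}\label{eq:mom}
E_\theta(T^\circ)^4\le Cn^2,\qquad E_\theta D^2\le n,\qquad E_\theta(T^\circ D)\ge c_1n,\quad c_1=q\eta/(2\Delta^2).
\end{equation}

Given $W$, write the flagged spins as the signs of independent standard normal variables $X_u$. The conditional expectation of $\sum_{\{u,v\}\text{ flagged}}X_uX_v$ given $(Y,W,\tau)$ is $(E|X_u|)^2D$. Also $\MI_\theta(X;\tau\mid W)\le\MI_\theta(Y;\tau)$. Lemma~\ref{lem:many}, applied given $W$, shows that a protocol with cost at most $cn$ has
\begin{equation}\label{eq:D}
\|E_\theta(D\mid\tau,W)\|_{L^2}\le C(cn)^{1/2},
\end{equation}
where $C$ depends only on $r$.

\medskip
\emph{Step 2: the messages do not locate $T$.} We claim that there is $\varepsilon>0$ such that, for small enough $c$, every $\theta$ and every function $f(\tau)$,
\begin{equation}\label{eq:anti}
P_\theta\{|T-f(\tau)|>\varepsilon n^{1/2}\}>\varepsilon .
\end{equation}
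Suppose that \eqref{eq:anti} fails. Let $[x]$ be the truncation of $x$ to $[-An^{1/2},An^{1/2}]$, and put $f^\circ=[f-T_0]$. Then $|T^\circ-[T^\circ]|\le(T^\circ)^2/(An^{1/2})$ and $|[T^\circ]-f^\circ|\le\min(|T-f|,2An^{1/2})$. By \eqref{eq:mom} and \eqref{eq:D},
\begin{align*}
c_1n&\le E_\theta\{(T^\circ-[T^\circ])D\}+E_\theta\{([T^\circ]-f^\circ)D\}+E_\theta\{f^\circ E_\theta(D\mid\tau,W)\}\\
&\le\big(C/A+\varepsilon+2A\varepsilon^{1/2}+CAc^{1/2}\big)n .
\end{align*}
Choosing $A$ large, and then $\varepsilon$ and $c$ small, gives a contradiction. The bound \eqref{eq:anti} also holds for randomized $f$, since appending independent randomness to $\tau$ does not change the cost.

\medskip
\emph{Step 3: different values of $T$ give different posteriors.} Let $P=\int P_\theta\,\pi\,d\theta$. The posterior density is bounded by $\Lambda(Y)=\beta\max_\theta P_\theta(Y)/P(Y)$. We have $\sum_y|\partial_\theta P_\theta(y)|\le(\var_\theta T)^{1/2}$ and $\int_{-b}^b\var_\theta(T)\,d\theta=E_bT-E_{-b}T\le\Delta n$. Therefore
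\[
E\Lambda=\beta\sum_y\max_\theta P_\theta(y)\le\beta\Big\{1+\int_{-b}^b(\var_\theta T)^{1/2}d\theta\Big\}\le\beta\{1+(2b\Delta n)^{1/2}\}.
\]
By Markov's inequality, there is a constant $A'$ such that $\Lambda\le A'n^{1/2}$ with probability at least $1-\varepsilon/2$.

Draw $Y'$ from the conditional distribution of $Y$ given $\tau$, using fresh randomness. Let $T'=T(Y')$, and let $\Pi_n'$ be the posterior computed from $Y'$. Since $(\tau,Y')$ and $(\tau,Y)$ have the same law,
\[
E\,\TV(\Pi_n,\Pi_n')\le2E\,\TV(Q,\Pi_n).
\]
By \eqref{eq:anti}, with probability at least $\varepsilon/2$ we have both $|T-T'|>\varepsilon n^{1/2}$ and $\Lambda\le A'n^{1/2}$. On this event $\log(d\Pi_n'/d\Pi_n)$ is an affine function of $\theta$ whose slope exceeds $\varepsilon n^{1/2}$ in absolute value. Put $s=\varepsilon/(4A')$. The set where this function lies in $[-s,s]$ has $\Pi_n$-probability at most $2sA'/\varepsilon=1/2$. Hence $\TV(\Pi_n,\Pi_n')\ge(1-e^{-s})/4$ on the event, and $E\,\TV(Q,\Pi_n)\ge\varepsilon(1-e^{-s})/16$. \hfill$\Box$

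\section{Technical Lemmas}\label{app:lemmas}

The first lemma is a version of the two-party information bound of \citet{Had19}. We give a direct proof through conditional variances, in the spirit of the arguments of \citet{CR12} and \citet{Vid12} for large product sets.

\begin{lemma}\label{lem:two}
Let two parties hold independent standard normal vectors $X$ and $X'$, and let $\tau$ be the messages of a protocol between them. For every matrix $A$,
\[
E\{E(X^TAX'\mid\tau)\}^2\le4\|A\|^2\MI(X,X';\tau).
\]
\end{lemma}

\begin{proof}
Assume that $\|A\|\le1$ and that the information is finite. Each message depends on the earlier messages and on only one of the two vectors. By induction on the messages, $X$ and $X'$ are independent given $\tau$. Let their conditional means be $\mu,\nu$ and their conditional covariance matrices be $I+F$ and $I+G$. Put $\phi(x)=x-\log(1+x)$, applied to matrices through their eigenvalues. The Gaussian distribution maximizes entropy for a given covariance matrix, so
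\begin{equation}\label{eq:ent}
2\MI(X,X';\tau)\ge E\{|\mu|^2+|\nu|^2+\tr\phi(F)+\tr\phi(G)\}.
\end{equation}

Expand $X^TAX'$ about the conditional means. The two linear terms and the bilinear term are conditionally uncorrelated. Keeping only the bilinear term,
\[
\var(X^TAX'\mid\tau)\ge\tr\{A^T(I+F)A(I+G)\}=\|A\|_F^2+\tr(A^TFA)+\tr(AGA^T)+\tr(A^TFAG).
\]
The law of total covariance gives $EF=-E\mu\mu^T$. Hence $E\tr(A^TFA)\ge-E|\mu|^2$, and likewise $E\tr(AGA^T)\ge-E|\nu|^2$.

For the last term, write $F=F_1+F_2$, where $F_1$ and $F_2$ replace each eigenvalue $x$ of $F$ by $\min(x,1)$ and $(x-1)_+$. Split $G$ in the same way. Then $\|F_1\|\le1$ and $F_2\succeq0$. Since $\phi(x)\ge x^2/4$ on $(-1,1]$ and $\phi(x)\ge1/4+(x-1)/2$ for $x>1$, we have $\|F_1\|_F^2/2+\tr F_2\le2\tr\phi(F)$. Also $\tr(A^TF_2AG_2)\ge0$. It follows that
\[
\tr(A^TFAG)\ge-\|F_1\|_F\|G_1\|_F-\tr F_2-\tr G_2\ge-2\{\tr\phi(F)+\tr\phi(G)\}.
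\]
By \eqref{eq:ent}, $E\var(X^TAX'\mid\tau)\ge\|A\|_F^2-4\MI(X,X';\tau)$. The variable $X^TAX'$ has mean zero and variance $\|A\|_F^2$, so the law of total variance completes the proof.
\end{proof}

\begin{lemma}\label{lem:many}
Suppose that the overlap is at most $r$. Then $\|\Pc^\perp M\|\le4^r\|M\|$ for every symmetric $M$. If a protocol is run on $X\sim N_n(0,I)$ and $H$ is symmetric with $\Pc H=0$, then
\[
\|E(X^THX\mid\tau)\|_{L^2}\le2\cdot4^r\,\|H\|\,\MI(X;\tau)^{1/2}.
\]
\end{lemma}

\begin{proof}
Toss a fair coin for each machine, and let $r_u$ be the number of machines holding $u$. Set $a_u=2^{r_u}$ if all of them show heads, and $a_u=0$ otherwise. Define $b_u$ in the same way for tails. If $(u,v)$ is covered, then $a_ub_v=0$. Otherwise $a_u$ and $b_v$ are independent with mean one. Thus
\[
\Pc^\perp M=E_{\rm coins}\{\diag(a)\,M\diag(b)\},
\]
which proves the first claim.

Now fix the coins. Let $X_{\rm h}$ consist of the coordinates with $a_u>0$, let $X_{\rm t}$ consist of those with $b_u>0$, and let $X_0$ be the rest. No machine showing heads holds a coordinate of $X_{\rm t}$, and no machine showing tails holds a coordinate of $X_{\rm h}$. Given $X_0$, we therefore have a protocol between two parties holding $X_{\rm h}$ and $X_{\rm t}$. Apply Lemma~\ref{lem:two} given $X_0$, and use $\MI(X_{\rm h},X_{\rm t};\tau\mid X_0)\le\MI(X;\tau)$ and Jensen's inequality. This gives
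\[
\|E\{X^T\diag(a)H\diag(b)X\mid\tau\}\|_{L^2}\le2\cdot4^r\|H\|\MI(X;\tau)^{1/2}.
\]
Averaging over the coins, with Minkowski's inequality, proves the second claim.
\end{proof}

\begin{lemma}\label{lem:basic}
Under (A1), equation \eqref{eq:U} has a unique solution, which minimizes $\langle K_a-B,\Sigma(K_a-B)\Sigma\rangle$ over $B\in\Sc$. The maps $\theta\mapsto B_a$ (in the norm $\|\cdot\|_n$), $\Ic$ and $\Jc$ are bounded and Lipschitz, with constants depending only on $\lambda$ and $p$. Moreover $\Jc_{ab}=\langle B_a,\partial_b\Sigma\rangle/2$, $\cov_\theta(U,S)=n\Jc$, $\Jc\preceq\Ic$, and
\begin{equation}\label{eq:loss}
\frac{\lambda^2}2\sum_a\|\Pc^\perp K_a\|_n^2\le\tr(\Ic-\Jc)\le\frac1{2\lambda^2}\sum_a\|\Pc^\perp K_a\|_n^2 .
\end{equation}
If $\Theta$ has nonempty interior, then (A2) implies $\Ic\succeq(\lambda^4/2)I$ and (A4) implies $\Jc\succeq(\lambda^4/2)I$.
\end{lemma}

\begin{proof}
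For symmetric $A$, we have $\lambda^2\|A\|_n^2\le\langle A,\Sigma A\Sigma\rangle\le\lambda^{-2}\|A\|_n^2$. The operator $\Lc B=\Pc(\Sigma B\Sigma)$ on $\Sc$ is therefore self-adjoint with spectrum in $[\lambda^2,\lambda^{-2}]$, and it is Lipschitz in $\theta$. Hence $B_a=\Lc^{-1}\Pc\partial_a\Sigma$ is well defined, bounded and Lipschitz.

Equation \eqref{eq:U} is the normal equation of the stated minimization. By \eqref{eq:quad}, it says that $U_a$ is an orthogonal projection of $S_a$. This gives the formulas for $\Jc$ and $\cov_\theta(U,S)$, and $n(\Ic-\Jc)=\cov_\theta(S-U)$. Thus $\tr(\Ic-\Jc)$ is half the sum of the $p$ minima, which yields \eqref{eq:loss}.

For $v\in\RR^p$, write $\partial_v=\sum_av_a\partial_a$. Assumption (A4) gives $\|\Pc\partial_v\Sigma\|_n\ge\lambda|v|$ in the interior of $\Theta$, and everywhere by continuity. So $v^T\Jc v=\langle\Lc^{-1}\Pc\partial_v\Sigma,\Pc\partial_v\Sigma\rangle/2\ge\lambda^4|v|^2/2$. The statements about $\Ic$ are the case of a single machine.
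\end{proof}

\begin{lemma}\label{lem:invisible}
Under (A1), with overlap at most a fixed $r$, every sequence of protocols with cost $o(n)$ satisfies
\[
\sup_{\theta\in\Theta}E_\theta|E_\theta(S-U\mid\tau)|^2=o(n).
\]
\end{lemma}

\begin{proof}
Fix $\theta$ and $a$. Write $Y=W+\lambda^{1/2}X$, where $X\sim N_n(0,I)$ and $W\sim N_n(0,\Sigma-\lambda I)$ are independent. Given $Y$, the vector $X$ is normal with mean $\lambda^{1/2}\Sigma^{-1}Y$ and covariance matrix $I-\lambda\Sigma^{-1}$. The matrix $H=\partial_a\Sigma-\Sigma B_a\Sigma$ has $\Pc H=0$, and in particular $\tr H=0$. Consequently
\[
E_\theta(X^THX\mid Y)=\lambda\{Y^T\Sigma^{-1}H\Sigma^{-1}Y-\tr(H\Sigma^{-1})\}=2\lambda(S_a-U_a).
\]
Since $\tau$ and $X$ are independent given $Y$, it suffices to bound $E_\theta(X^THX\mid\tau)$.

We have no uniform bound on $\|H\|$, so we approximate $H$. Put $B^{[0]}=0$ and
\[
B^{[t+1]}=B^{[t]}+\lambda^2\Pc(\partial_a\Sigma-\Sigma B^{[t]}\Sigma),\qquad H^{[t]}=\Pc^\perp(\partial_a\Sigma-\Sigma B^{[t]}\Sigma).
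\]
The error $B_a-B^{[t]}$ is multiplied at each step by ${\rm id}-\lambda^2\Lc$, whose norm is at most $1-\lambda^4$. Hence $\|H-H^{[t]}\|_n\le C(1-\lambda^4)^t$. By the first claim of Lemma~\ref{lem:many}, $\|H^{[t]}\|\le C_t$, where $C_t$ depends only on $t$, $\lambda$ and $r$.

Given $W$, the protocol is a protocol on $X$ with the same subsets, and
\[
\MI_\theta(X;\tau\mid W)\le\MI_\theta(X,W;\tau)=\MI_\theta(Y;\tau).
\]
Apply Lemma~\ref{lem:many} to $H^{[t]}$ given $W$, and apply \eqref{eq:quad} to the trace-zero matrix $H-H^{[t]}$. We obtain
\[
n^{-1/2}\|E_\theta(X^THX\mid\tau)\|_{L^2}\le2\cdot4^rC_t\{\MI_\theta(Y;\tau)/n\}^{1/2}+C(1-\lambda^4)^t .
\]
Let $n\to\infty$ and then $t\to\infty$. All bounds are uniform in $\theta$.
\end{proof}

\begin{lemma}\label{lem:est}
Assume (A1), (A3), (A4) and bounded overlap. Run Algorithm~\ref{alg} with any matrices $\tilde B_a(\theta)\in\Sc$ in place of $B_a(\theta)$ such that $\sup_\theta\|\tilde B_a-B_a\|_n\to0$. If $\delta\to0$ sufficiently slowly, then the expected number of bits is $o(n)$ uniformly over $\Theta$, and
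\[
E_\theta\big|n^{1/2}(\hat\theta-\theta)-n^{-1/2}\Jc(\theta)^{-1}U\big|^2\to0
\]
uniformly over the support of $\pi$.
\end{lemma}

\begin{proof}
The net has $N=O(\delta^{-p})$ points. Since $k=o(n)$, we can let $\delta\to0$ so slowly that $Nk\log(2+n/k)=o(n)$ and $N\delta^{-8}=o(n)$.

Every matrix $M$ in step 1 has $\|M\|_n\le C$. By \eqref{eq:quad}, $E_\theta|Y^TM^{(j)}Y|\le C|V_j|^{1/2}\|M^{(j)}\|_F$. The sum of these bounds over $j$ is at most $C(rn)^{1/2}\|M\|_F\le Cn$. An integer $x$ has a prefix-free code of length $O\{\log(2+|x|)\}$. By Jensen's inequality, the expected number of bits is $O\{Nk\log(2+n/k)\}=o(n)$.

Let $\xi(M)=q(M)-\langle M,\Sigma(\theta)\rangle$. Given $Y$, the $k$ rounding errors are independent, centered and bounded by one. With \eqref{eq:quad}, this gives $E_\theta\xi(M)^4\le Cn^{-2}$. The event $\mathcal E$ that $|\xi(M)|\le\delta^2$ for all $M$ in step 1 therefore fails with probability at most $CN\delta^{-8}n^{-2}=o(n^{-1})$. As $\Theta$ is bounded and $n^{-1/2}U$ has bounded fourth moment, the complement of $\mathcal E$ contributes $o(1)$ to the expectation in the lemma.

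Up to a term free of $t$, the criterion in step 2 is $\|\Pc\{\Sigma(t)-\Sigma(\theta)\}\|_n^2-2\xi\{\Pc\Sigma(t)\}$. Compare $\hat t$ with a net point within $\delta$ of $\theta$. On $\mathcal E$, (A4) gives $|\hat t-\theta|\le C_0\delta$ for a constant $C_0$.

For $t\in\Nc$, define vectors $h_t(\vartheta)$ and $z_t$ with components $\langle\tilde B_a(t),\Sigma(\vartheta)\rangle/2$ and $q\{\tilde B_a(t)\}/2$. On $\mathcal E$, Lemma~\ref{lem:basic} shows that the Jacobian of $h_{\hat t}$ is $\Jc(\theta)+o(1)$ throughout the search region of step 3. Also $|z_{\hat t}-h_{\hat t}(\theta)|\le C\delta^2$. For large $n$, the region contains the closed ball of radius $\delta$ about $\theta$, by (A3). The map
\[
\vartheta\mapsto\vartheta+\Jc(\theta)^{-1}\{z_{\hat t}-h_{\hat t}(\vartheta)\}
\]
is a contraction of this ball into itself, so the minimum in step 3 is zero. Integrating the Jacobian from $\theta$ to $\hat\theta$ gives
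\[
\hat\theta-\theta=\{\Jc(\theta)^{-1}+o(1)\}\{z_{\hat t}-h_{\hat t}(\theta)\}\quad\text{on }\mathcal E,
\]
with a nonrandom bound on the $o(1)$ term.

Only boundedly many net points $t$ lie within $C_0\delta$ of $\theta$. For each of them, \eqref{eq:quad} gives
\[
E_\theta|z_t-h_t(\theta)-U/n|^2\le Cn^{-1}\max_a\|\tilde B_a(t)-B_a(\theta)\|_n^2+Ckn^{-2}=o(n^{-1}).
\]
Summing over these points accounts for the randomness of $\hat t$ and completes the proof.
\end{proof}

The last lemma converts overlapping subsets into a partition. It smooths the subsets by a random walk and then applies the correlated rounding of \citet{KT02}.

\begin{lemma}\label{lem:round}
Let $G_n$ have maximum degree at most $\Delta$. If subsets of size at most $m_n$ and overlap at most $r$ satisfy \eqref{eq:pairs}, then $\cut_n(2rm_n)=o(n)$.
\end{lemma}

\begin{proof}
Let $L$ be the graph Laplacian. The matrix $H=I-L/(2\Delta)$ is symmetric and stochastic, with eigenvalues in $[0,1]$. Fix $t\ge1$. Put $f_j=H^t1_{V_j}$ and $f(u)=\{f_j(u)\}_{j\le k}$, so that $f_j(u)$ is the probability that a $t$-step walk from $u$ ends in $V_j$. Then $\sum_jf_j(u)\le r$ and $\sum_uf_j(u)=|V_j|$. Since $x^{2t}(1-x)\le1/(2t)$ on $[0,1]$,
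\begin{equation}\label{eq:energy}
\sum_{\{u,v\}\text{ an edge}}|f(u)-f(v)|^2=2\Delta\sum_j1_{V_j}^TH^{2t}(I-H)1_{V_j}\le\frac{\Delta rn}t .
\end{equation}

Call $u$ good if every pair of vertices within distance $t$ of $u$ is covered. By \eqref{eq:pairs} with $2t$ in place of $t$, all but $o(n)$ vertices are good. Two independent walks from a good vertex always end in a common subset. Hence $\sum_jf_j(u)^2\ge1$, and so $\max_jf_j(u)\ge1/r$. Define $w_j(u)=\{f_j(u)-1/(2r)\}_+$. At most $2r^2$ of these weights are nonzero, and their sum is at least $1/(2r)$ when $u$ is good.

Draw $(j_1,s_1),(j_2,s_2),\ldots$ independently and uniformly from $\{1,\ldots,k\}\times[0,1]$. Give a good vertex $u$ the label $j_i$ of the first draw with $s_i<w_{j_i}(u)$. Let the vertices with a common label form a part, and let each remaining vertex form its own part. Part $j$ is contained in $\{u:f_j(u)>1/(2r)\}$, so it has at most $2rm_n$ vertices.

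Two good vertices $u$ and $v$ receive different labels only if the first draw accepted by either is not accepted by both. This has probability
\[
\frac{\sum_j|w_j(u)-w_j(v)|}{\sum_j\max\{w_j(u),w_j(v)\}}\le2r\,(4r^2)^{1/2}|f(u)-f(v)|=4r^2|f(u)-f(v)| .
\]
By \eqref{eq:energy} and the Cauchy--Schwarz inequality, the expected number of cut edges is at most $4r^{5/2}\Delta nt^{-1/2}+o(n)$. Some outcome of the draws attains this bound. Letting $n\to\infty$ and then $t\to\infty$ proves the lemma.
\end{proof}

\end{document}
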